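# How Far Monte Carlo Estimation of Sample Entropy Extends: Sharp Sampling Costs for Approximate Entropy and Other Correlation Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Jiang and Xu estimated sample entropy by sampling templates at random, obtaining the Monte Carlo rate at a cost independent of the series length $N$. Up to self-matches, sample entropy is the correlation entropy of order $q=2$, while approximate entropy has order $q=1$. We determine the orders $q>0$ to which any algorithm can extend each of these two properties. Fix a template length $m$ and a tolerance $r\in(0,1]$, and put $q_*=(m+1)/(m+3)$. For series with standard deviation 1, the worst-case number of entries that must be read to reach a small additive error $\epsilon$ is $\Theta(\epsilon^{-2})$ if $q\ge q_*+1/2$, and $\Theta(\epsilon^{-1/(q-q_*)}/\log(1/\epsilon))$ if $q_*<q<q_*+1/2$. If $q\le q_*$, it is $\Theta(N/\log N)$ for each fixed small $\epsilon$. In particular, the Monte Carlo rate is unattainable for approximate entropy whenever $m\ge2$. In that case we also determine the dependence on the tolerance: the worst-case cost is $\Theta(M/\log M)$, where $M=r^{-(m+1)}\epsilon^{-(m+3)/2}$ and the constants depend only on $m$. The lower bounds are unconditional and cover adaptive randomized algorithms.

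**Keywords:** sample entropy; approximate entropy; correlation sum; Monte Carlo method; lower bound

## 1. Introduction

Approximate entropy (ApEn) [1] and sample entropy (SampEn) [2] measure the irregularity of a time series. Both start from the fraction $C_i$ of templates lying within a tolerance $r$ of the $i$-th template, and both compare the template lengths $m$ and $m+1$. SampEn averages $C_i$, whereas ApEn averages $\log C_i$. Averaging $C_i^{q-1}$ gives the correlation entropy of order $q$ [3,4], a family that contains both.

Direct evaluation takes quadratic time, and many faster methods are known [5–8]. These methods read the whole series. The algorithm MCSampEn of Liu, Jiang and Xu [9] instead averages match counts over small random sets of templates. Its cost does not depend on the series length $N$, and its error decays like the inverse square root of the number of repetitions. Their analysis rests on the unbiasedness of a sampled pair count, which has no counterpart for $\log C_i$. It leaves open whether another algorithm could do as well for ApEn or for other orders.

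The closest earlier results concern independent samples from a discrete distribution. On $K$ symbols, estimating Shannon entropy to constant accuracy takes $\Theta(K/\log K)$ samples [10–12]. Rényi entropies are treated in [12,13], and their sample complexity was recently settled in [14]. Markov sources are studied in [15,16]. Heavy tails are known to slow the plug-in estimator on infinite alphabets [17], and tail conditions affect the rates for differential entropy [18].

The present problem differs from these in three ways. There is no alphabet, and only the standard deviation is controlled. Matching is not transitive, so the templates do not fall into classes. Finally, templates overlap, and an algorithm may choose which entries to read. We are not aware of earlier matching bounds for ApEn in this setting.

Our aim is to find the optimal number of reads at every order $q>0$, for series normalized as in [9]. There are two thresholds:

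- A cost independent of $N$ is possible at every accuracy exactly when $q>(m+1)/(m+3)$.
- The Monte Carlo cost $O(\epsilon^{-2})$ is possible exactly when $q\ge 3/2-2/(m+3)$.

SampEn lies above both thresholds for every $m$. ApEn lies strictly between them for every $m\ge2$. Its best possible worst-case error after $Q$ reads has order $(Q\log Q)^{-2/(m+3)}$, for fixed $m$ and $r$.

Several of our tools are borrowed. Priors with matching moments, and the gain of a logarithm through polynomial approximation, come from [11,12]. The leading part of our estimator is Grassberger's finite-sample correction [19], and Laguerre polynomials were used to control bias in [20]. We add a bias and variance analysis for overlapping neighborhoods, and a family of normalized series on which the resulting bounds are attained.

Section 2 defines the problem and the estimator. Section 3 states the upper and lower bounds, Section 4 describes the hard series, and Section 5 concludes. Appendix A contains the proofs of the theorems in Section 3.

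## 2. Correlation Entropy via Monte Carlo Sampling

We begin with the quantities to be estimated. Write $\mathbb Z_N:=\{1,\dots,N\}$. Fix an integer $m\ge1$, put $d:=m+1$, and let $r\in(0,1]$. A series $\mathbf u\in\mathbb R^{N+m}$ with mean $\bar u$ is *normalized* if $\sum_i(u_i-\bar u)^2=N+m$. Logarithms are natural. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ and $q$.

For $k\in\{m,d\}$ and $i\in\mathbb Z_N$, the $i$-th template of length $k$ is $\mathbf x_i:=(u_i,\dots,u_{i+k-1})$. We write $i\sim j$ if $\|\mathbf x_i-\mathbf x_j\|_\infty\le r$, and set
$$C_i:=\frac1N\#\{j\in\mathbb Z_N:j\sim i\}\ge\frac1N .$$
The dependence of these objects on $k$ is suppressed. The average over $i\in\mathbb Z_N$ is denoted by $\langle\cdot\rangle$.

For $q>0$, let
$$\psi(t):=\frac{t^{q-1}-1}{1-q}\quad(q\neq1),\qquad \psi(t):=-\log t\quad(q=1),$$
and let $\phi(t):=t\psi(t)$, with $\phi(0):=0$. Define
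$$S_k:=\langle\psi(C_i)\rangle,\qquad F_k:=\langle C_i^{q-1}\rangle=1+(1-q)S_k,$$
$$H_k:=\begin{cases}\dfrac{\log F_k}{1-q},&q\ne1,\\[4pt] S_k,&q=1,\end{cases}\qquad \mathrm{En}_q(\mathbf u):=H_d-H_m. \tag{1}$$
We call $\mathrm{En}_q$ the *correlation entropy of order $q$*.

If $A$ and $B$ count the matched unordered pairs of lengths $m$ and $m+1$, then $\mathrm{En}_2=-\log\frac{2B+N}{2A+N}$, while SampEn is $-\log(B/A)$. Likewise, $\mathrm{En}_1$ is ApEn with the last template of length $m$ omitted. Remark A1 shows that our main theorems also hold under the customary conventions.

An algorithm is given $N,m,q,r,\epsilon$ and may read entries of $\mathbf u$ adaptively and at random. Let $Q_q(N,r,\epsilon)$ be the least $Q$ for which some algorithm reads at most $Q$ entries and, on every normalized series, returns $\mathrm{En}_q$ within $\epsilon$ with probability at least $2/3$.

We now construct an estimator for $0<q<2$; larger orders need only a plug-in estimate. Put
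$$\bar q:=\min\{q,1\},\qquad \kappa:=\frac1{\Gamma(q)\Gamma(2-q)} .$$
For a sample size $n\ge3$, let $L:=\max\{2,\lfloor\bar q\log n/15\rfloor\}$, and let
$$\mathcal L(x):=\sum_{j=0}^L\binom Lj\frac{(-x)^j}{j!}$$
be the Laguerre polynomial of degree $L$. For integers $\ell\ge0$, define
$$g_0(\ell):=\frac1{1-q}\Big(\frac{\ell!}{\Gamma(\ell+2-q)}-1\Big),$$
$$g_1(\ell):=(-1)^\ell\kappa\sum_{j=\ell+1}^L\binom Lj\frac{\ell!}{j!}\int_0^\infty\frac{s^{j-\ell+q-2}e^{-s}}{\mathcal L(-s)}\,ds .$$
At $q=1$, $g_0(\ell)$ is the limiting value $-\Gamma'(\ell+1)/\Gamma(\ell+1)$. Note that $g_1(\ell)=0$ for $\ell\ge L$. Finally, set
$$h(\ell):=n^{1-q}\big(g_0(\ell)+g_1(\ell)\big)+\psi(1/n).$$
The function $h$ does not depend on the data.

**Algorithm 1.** Sampling estimator of $S_k$.

1. Draw a Poisson number, with mean $n$, of independent uniform *reference indices* from $\mathbb Z_N$.
2. Independently, draw $n$ independent uniform indices $I_1,\dots,I_n$.
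3. Read the templates at all these indices.
4. For each $t$, compute $\nu_{I_t}$, where $\nu_i$ counts the reference indices $j\sim i$ with multiplicity.
5. Return $\hat S_k:=\frac1n\sum_{t=1}^nh(\nu_{I_t})$.

To estimate $\mathrm{En}_q$, we substitute $\hat S_m$ and $\hat S_d$ into (1), returning 0 if a logarithm is undefined.

**Theorem 1.** *With probability at least $1-1/n$, Algorithm 1 reads at most $3kn$ entries and, given the values of $h$, uses $O(n\log^k n)$ operations.*

**Proof.** By Chebyshev's inequality, there are at most $2n$ reference indices with the stated probability. Step 4 then consists of $n$ orthogonal range counts among at most $2n$ points of $\mathbb R^k$. Multidimensional divide-and-conquer [21] performs them within the stated bound. □

## 3. Error Analysis

We first bound the error of Algorithm 1, then bound the error of every algorithm from below, and finally combine the two bounds.

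**Theorem 2.** *Let $\mathbf u$ be normalized, $k\in\{m,d\}$ and $n\ge3$. If $k/(k+2)<q<2$, then*
$$\big(\mathrm E(\hat S_k-S_k)^2\big)^{1/2}\lesssim r^{-\frac{2k}{k+2}}\Big(n^{-\bar q/2}+(n\log n)^{-(q-\frac k{k+2})}\Big). \tag{2}$$
*If $0<q<1$, then*
$$\big(\mathrm E(\hat S_k-S_k)^2\big)^{1/2}\lesssim F_k\Big(n^{-q/4}+\Big(\frac N{n\log n}\Big)^q\Big). \tag{3}$$

In the lower bound, $K$ will be the number of rare patterns available to the series, and $1/n$ the order of their typical frequency.

**Theorem 3.** *For $m\ge1$ and $0<q<2$, there is $a=a(m,q)>0$ with the following property. Let $b$ be a positive integer, let $K:=b^d$, and let $n\ge3$ be a real number such that*
$$K\le n^{\bar q},\qquad 8d^2r^2b^2K\le n,\qquad n^{q-\bar q}\log n\le a\sqrt K,\qquad n\le aN. \tag{4}$$
*Then*
$$Q_q(N,r,aKn^{-q})\ge \frac{an}{\log n}.$$

These two theorems lead to the main result.

**Theorem 4.** *Fix $m\ge1$, $r\in(0,1]$ and $q>0$. Put $q_*:=(m+1)/(m+3)$ and $\theta:=q-q_*$. There is $\epsilon_0>0$ such that the following statements hold for $0<\epsilon\le\epsilon_0$.*

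*(a) If $\theta\ge1/2$, then $\sup_NQ_q(N,r,\epsilon)\asymp\epsilon^{-2}$.*

*(b) If $0<\theta<1/2$, then $\sup_NQ_q(N,r,\epsilon)\asymp\epsilon^{-1/\theta}/\log(1/\epsilon)$.*

*(c) If $\theta\le0$, then $Q_q(N,r,\epsilon)\asymp N/\log N$ as $N\to\infty$.*

*Here $\epsilon_0$ and the implied constants may depend on $m,r,q$. The constants in (c) may also depend on $\epsilon$.*

For ApEn, the bounds also match in their dependence on the tolerance.

**Theorem 5.** *For $m\ge2$, there are positive constants $c,C,\epsilon_0,N_*$, depending only on $m$, with the following property. Let $r\in(0,1]$, $0<\epsilon\le\epsilon_0$, $N\ge N_*$, and*
$$M:=r^{-(m+1)}\epsilon^{-(m+3)/2}.$$
*Then*
$$c\,\frac{\min\{N,M\}}{\log\min\{N,M\}}\le Q_1(N,r,\epsilon)\le C\,\frac M{\log M}.$$

Thus the cost of ApEn has order $M/\log M$ when $N\ge M$. For shorter series, no algorithm saves more than a logarithmic factor over reading everything.

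## 4. Examples

All the lower bounds use series that are flat except for short bursts.

Fix a positive integer $b$. A *word* is a vector $w=(w_1,\dots,w_d)$ with
$$w_j\in\{2r((j-1)b+l):l\in\mathbb Z_b\}.$$
There are $K=b^d$ words, and their entries are at most $2rdb$.

Let $T:=\lfloor N/(2d)\rfloor$. A *burst series* consists of $T$ blocks of length $2d$, followed by zeros up to length $N+m$. Each block either is identically zero or consists of $d$ zeros followed by a word. Let $N_w$ count the occurrences of $w$, and put
$$\omega:=\frac1N\sum_wN_w\le\frac1{2d}.$$

All entries are multiples of $2r$, so two templates match exactly when they are equal. Hence $S_k$ is the sum of $\phi$ over the frequencies of the distinct templates, and $F_k$ is the sum of the $q$-th powers of these frequencies.

A template meets at most one word. The templates of length $d$ that meet a given word contain its $m$ proper prefixes, the word itself, and its $m$ proper suffixes, padded with zeros. Those of length $m$ contain the same prefixes and suffixes. Templates of different types are never equal, because a nonzero value determines its position within a word. The prefix and suffix frequencies therefore agree at the two lengths, and
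$$S_d-S_m=\sum_w\phi(N_w/N)+\zeta(\omega), \tag{5}$$
where
$$\zeta(\omega):=\phi\big(1-(2m+1)\omega\big)-\phi(1-2m\omega).$$
The zero template has frequency at least $1/(2d)$ at both lengths. In particular, $\zeta$ is Lipschitz on $[0,1/(2d)]$.

This construction explains the exponent in Theorem 5. Bursts that occupy a fraction $\epsilon$ of the time may have amplitude of order $\epsilon^{-1/2}$ under the normalization. This allows $K\asymp(r\sqrt\epsilon)^{-d}$ words, and a constant change in their entropy changes ApEn by order $\epsilon$. Detecting that change takes about $K/\log K$ bursts, and finding each burst takes about $1/\epsilon$ reads.

Table 1 lists the outcome for several template lengths, including the values $m=4,5$ used in [9].

**Table 1.** Thresholds and optimal orders of the number of reads, for fixed $r$.

| $m$ | Cost independent of $N$ | Monte Carlo rate | SampEn | ApEn |
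|---|---|---|---|---|
| 1 | $q>1/2$ | $q\ge1$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| 2 | $q>3/5$ | $q\ge11/10$ | $\epsilon^{-2}$ | $\epsilon^{-5/2}/\log(1/\epsilon)$ |
| 4 | $q>5/7$ | $q\ge17/14$ | $\epsilon^{-2}$ | $\epsilon^{-7/2}/\log(1/\epsilon)$ |
| 5 | $q>3/4$ | $q\ge5/4$ | $\epsilon^{-2}$ | $\epsilon^{-4}/\log(1/\epsilon)$ |

## 5. Conclusions

For fixed $m$ and $r$, the two advantages of MCSampEn extend to different ranges of the order $q$, and we have identified both ranges. ApEn keeps a cost independent of $N$, but loses the Monte Carlo rate once $m\ge2$. At order $(m+1)/(m+3)$ and below, a fixed small error already requires $\Theta(N/\log N)$ reads.

These are worst-case statements, and particular signals may be much easier. We have not optimized the dependence of the constants on $m$ or tested the estimator numerically. For ApEn with $N<M$, a logarithmic gap remains between our lower bound and reading the whole series.

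## Appendix A

We prove Theorem 2, then Theorem 3, and then deduce Theorems 4 and 5. We use the scaling identities
$$\psi(st)=s^{q-1}\psi(t)+\psi(s),\qquad \phi(st)=s^q\phi(t)+t\phi(s), \tag{A1}$$
and, for $0<q<2$ and $t>0$, the representation
$$\psi(t)=\kappa\int_0^\infty\Big(\frac1{t+s}-\frac1{1+s}\Big)s^{q-1}\,ds. \tag{A2}$$
For $q<1$, (A2) is a beta integral. It extends to $0<q<2$ because both sides are analytic in $q$.

### A.1. The Upper Bound

Fix a normalized series and $k\in\{m,d\}$. Put
$$\gamma:=\frac2{k+2},\qquad D:=r^{-k\gamma}\ge1,\qquad J(s):=\Big\langle\frac s{C_i+s}\Big\rangle .$$

**Lemma A1.** *For every $\mathbf y\in\mathbb R^k$,*
$$\big\langle C_i^{-1}\mathbf 1\{\|\mathbf x_i-\mathbf y\|_\infty\le r\}\big\rangle\le2^k. \tag{A3}$$
*Moreover, $J(s)\lesssim Ds^\gamma$ for all $s>0$. For each fixed $\beta\in(0,\gamma)$, we have $\langle C_i^{-\beta}\rangle\lesssim D$, with a constant that may depend on $\beta$.*

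**Proof.** Templates in a cube $E$ of side $r$ all match one another. Hence $\langle C_i^{-1}\mathbf 1\{\mathbf x_i\in E\}\rangle\le1$. The ball in (A3) is a union of $2^k$ such cubes, which proves (A3).

The bound on $J$ is trivial if $s\ge r^k$. Otherwise, let $R:=(r^k/s)^{1/(k+2)}\ge1$. By normalization, the fraction of templates having a coordinate farther than $R$ from $\bar u$ is at most
$$\frac{k(N+m)}{NR^2}\le \frac{kd}{R^2}.$$
The other templates lie in at most $(3R/r)^k$ cubes of side $r$. Thus
$$J(s)\le s(3R/r)^k+kdR^{-2}=(3^k+kd)Ds^\gamma .$$

Finally, the fraction of indices with $C_i\le s$ is at most $2J(s)$. Integrating this tail bound gives the last assertion. □

Put $\lambda_i:=nC_i$, so that $\nu_i\sim\mathrm{Poi}(\lambda_i)$.

**Lemma A2.** *For $0<q<2$,*
$$|\mathrm E\hat S_k-S_k|\le\kappa n^{1-q}\int_0^\infty\Big\langle\frac1{\lambda_i+s}\Big\rangle\frac{s^{q-1}}{1+L^2s^2/8}\,ds. \tag{A4}$$
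*In addition, $|g_1(\ell)|\lesssim2^L$ for all $\ell$.*

**Proof.** Let $\lambda>0$ and $\nu\sim\mathrm{Poi}(\lambda)$. We decompose
$$\frac1{\lambda+s}=\frac{1-e^{-\lambda-s}}{\lambda+s}+e^{-\lambda-s}\,\frac{1-\mathcal L(\lambda)/\mathcal L(-s)}{\lambda+s}+\frac{e^{-\lambda-s}\mathcal L(\lambda)}{(\lambda+s)\mathcal L(-s)}. \tag{A5}$$

For the first term, we use
$$g_0(\ell)=\kappa\int_0^\infty\Big(\int_0^1(1-t)^\ell e^{-ts}\,dt-\frac1{1+s}\Big)s^{q-1}\,ds .$$
The expression in parentheses is $O(\min\{1,(\ell+1)s^{-2}\})$. The identity follows from beta integrals for $q<1$, and from analyticity for $q<2$. The same bound allows us to take expectations inside the integral. Since $\mathrm E(1-t)^\nu=e^{-\lambda t}$,
$$\mathrm Eg_0(\nu)=\kappa\int_0^\infty\Big(\frac{1-e^{-\lambda-s}}{\lambda+s}-\frac1{1+s}\Big)s^{q-1}\,ds .$$

For the second term, polynomial division gives
$$\frac{1-\mathcal L(\lambda)/\mathcal L(-s)}{\lambda+s}=\frac1{\mathcal L(-s)}\sum_{\ell=0}^{L-1}(-\lambda)^\ell\sum_{j=\ell+1}^L\binom Lj\frac{s^{j-1-\ell}}{j!}.$$
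Therefore $\mathrm Eg_1(\nu)$ is the integral of the second term of (A5) against $\kappa s^{q-1}ds$.

By (A2), the difference $\psi(\lambda)-\mathrm E(g_0+g_1)(\nu)$ is the corresponding integral of the third term. We have $|\mathcal L(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ [22, (7.21.3)], and
$$\mathcal L(-s)\ge1+\binom L2\frac{s^2}2\ge1+\frac{L^2s^2}8 .$$
Since $\psi(C_i)=n^{1-q}\psi(\lambda_i)+\psi(1/n)$, averaging over $i$ proves (A4).

For the last assertion, note that
$$\frac{\ell!\,s^{j-1-\ell}}{j!}\le \frac{s^{j-1-\ell}}{(j-1-\ell)!}\le e^s.$$
Hence $|g_1(\ell)|\le\kappa2^L\int_0^\infty s^{q-1}\mathcal L(-s)^{-1}ds\lesssim2^L$. □

**Lemma A3.** *Let $\beta:=2-2q$ if $q<1$, and $\beta:=\gamma/2$ if $1\le q<2$. Then*
$$\operatorname{Var}\hat S_k\lesssim\frac{1+\langle(C_i+1/n)^{-\beta}\rangle}n+8^Ln^{1-2q}J(1/n). \tag{A6}$$

**Proof.** Let $\eta_j$ be the multiplicity of $j$ as a reference index. The $\eta_j$ are independent $\mathrm{Poi}(n/N)$ variables. Put $Z(\eta):=\langle h(\nu_i)\rangle$. Conditioning on $\eta$ gives
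$$\operatorname{Var}\hat S_k\le \frac1n\langle\mathrm Eh(\nu_i)^2\rangle+\operatorname{Var}Z .$$
The Poisson Poincaré inequality [23, Theorem 18.7] states that
$$\operatorname{Var}Z\le\frac nN\sum_{j}\mathrm E\big(Z(\eta+\mathbf e_j)-Z(\eta)\big)^2,$$
where $\mathbf e_j$ is the $j$-th unit vector.

Write $\nabla h(\ell):=h(\ell+1)-h(\ell)$. By the Cauchy–Schwarz inequality and (A3),
$$\big(Z(\eta+\mathbf e_j)-Z(\eta)\big)^2=\big\langle\mathbf 1\{i\sim j\}\nabla h(\nu_i)\big\rangle^2\le2^k\big\langle\mathbf 1\{i\sim j\}C_i(\nabla h(\nu_i))^2\big\rangle .$$
Each $i$ matches $NC_i$ indices $j$. Summing over $j$ gives
$$\operatorname{Var}\hat S_k\le\frac1n\Big\langle\mathrm Eh(\nu_i)^2+2^k\lambda_i^2\,\mathrm E(\nabla h(\nu_i))^2\Big\rangle. \tag{A7}$$

We split $h=h_0+n^{1-q}g_1$ and bound the two contributions to (A7). For $\nu\sim\mathrm{Poi}(\lambda)$,
$$\mathrm E(\nu+1)^\alpha\lesssim(\lambda+1)^\alpha\qquad(-4\le\alpha\le2). \tag{A8}$$
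Indeed, $\mathrm E(\nu+1)^2\le2(\lambda+1)^2$ and $\mathrm E(\nu+1)^{-4}\le\min\{1,24\lambda^{-4}\}$. Jensen's inequality gives the other exponents.

Put $x:=(\ell+1)/n$. If $q\ne1$, the estimate $\ell!/\Gamma(\ell+2-q)\asymp(\ell+1)^{q-1}$ gives $h_0(\ell)^2\lesssim1+x^{2q-2}$. If $q=1$, then $h_0(\ell)^2\lesssim1+\log^2x\lesssim x^{-\gamma/2}+x^2$. In both cases,
$$|\nabla h_0(\ell)|=\frac{n^{1-q}\,\ell!}{\Gamma(\ell+3-q)}\lesssim n^{1-q}(\ell+1)^{q-2}.$$
By (A8) and $C_i+1/n\le2$, the contribution of $h_0$ is bounded by the first term of (A6).

The functions $g_1$ and $\nabla g_1$ are $O(2^L)$ and vanish for $\ell\ge L$. Also,
$$P(\nu<L)\le2^L\,\mathrm E2^{-\nu}=2^Le^{-\lambda/2}.$$
Since $(1+\lambda^2)e^{-\lambda/2}\lesssim(1+\lambda)^{-1}$ and $\langle(1+\lambda_i)^{-1}\rangle=J(1/n)$, the remaining contribution is bounded by the second term of (A6). □

**Proof of Theorem 2.** Our choice of $L$ gives $L\asymp\log n$ and $8^L\le64n^{\bar q/7}$.

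For (2), put $\vartheta:=q-k/(k+2)=q+\gamma-1\in(0,2)$. Lemma A1 gives
$$\Big\langle\frac1{\lambda_i+s}\Big\rangle=\frac{J(s/n)}s\lesssim Dn^{-\gamma}s^{\gamma-1}.$$
By (A4), the bias is at most a constant times
$$Dn^{-\vartheta}\int_0^\infty\frac{s^{\vartheta-1}}{1+L^2s^2/8}\,ds\lesssim D(nL)^{-\vartheta}.$$

If $q\ge1$, the first term of (A6) is $O(D/n)$ by Lemma A1. If $q<1$, then
$$\langle(C_i+1/n)^{2q-2}\rangle\le n^{1-q}F_k, \tag{A9}$$
and $F_k\lesssim D$ because $1-q<\gamma$. So that term is $O(Dn^{-\bar q})$ in both cases. The second term of (A6) is at most a constant times
$$D8^Ln^{-2\vartheta-k/(k+2)}\lesssim D(n\log n)^{-2\vartheta},$$
because $k/(k+2)\ge1/3>1/7$. This proves (2).

For (3), we use $(\lambda_i+s)^{-1}\le\lambda_i^{-1}$ in (A4). The bias is at most a constant times
$$(nL)^{-q}\langle C_i^{-1}\rangle\le \Big(\frac N{nL}\Big)^qF_k,$$
since $C_i\ge1/N$. Next, $J(1/n)\le\langle\lambda_i^{q-1}\rangle=n^{q-1}F_k$ and $F_k\ge1$. By (A6) and (A9), the variance is $O(8^Ln^{-q}F_k)$, which is $O(n^{-q/2}F_k^2)$. □

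### A.2. The Lower Bound

We first give an explicit version of the moment-matching priors of [11,12], valid for every $q\in(0,2)$.

**Lemma A4.** *For $0<q<2$, there are $c_0,C_0>0$ such that, for every integer $L\ge1$, there are random variables $U^{(0)},U^{(1)}\in[0,C_0L^2]$ with the following properties. Both have mean 1 and second moment at most $C_0$, their first $L$ moments agree, and*
$$\mathrm E\phi(U^{(1)})-\mathrm E\phi(U^{(0)})\ge c_0 .$$
*If $0\le\tau\le1/(4eC_0L)$, the Poisson mixtures with random means $\tau U^{(0)}$ and $\tau U^{(1)}$ are within $2^{-L}$ in total variation.*

**Proof.** Take the nodes $\mathcal Y:=\{\frac14,\frac12,\frac34\}\cup\{j^2:j\in\mathbb Z_L\}$ and the weights
$$a_y:=\prod_{z\in\mathcal Y\setminus\{y\}}(1-y/z)^{-1}.$$
These are the Lagrange weights for evaluation at 0. Hence $\sum_ya_y=1$, and $\sum_ya_yy^j=0$ for $1\le j\le L+2$. Partial fractions give
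$$\sum_y\frac{a_yy}{y+s}=\prod_y(1+s/y)^{-1}\ge e^{-9s}\qquad(s\ge0),$$
because $\sum_y1/y<9$. By (A2) and $\sum_ya_yy=0$,
$$\sum_ya_y\phi(y)\ge\kappa\,\Gamma(q)\,9^{-q}. \tag{A10}$$

For $j\in\mathbb Z_L$,
$$\prod_{i\in\mathbb Z_L\setminus\{j\}}|1-j^2/i^2|^{-1}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2 .$$
Including the three small nodes gives $|a_{j^2}|\le2j^{-6}$. The weights at the small nodes are uniformly bounded, since $\prod_{i\ge1}(1-3/(4i^2))>0$. Thus $\sum_y|a_y|(1+y^2)\le A_0$ for an absolute constant $A_0$.

Let $V^{(1)}$ equal $y$ with probability $\max\{a_y,0\}/A_0$, and let $V^{(0)}$ equal $y$ with probability $\max\{-a_y,0\}/A_0$. In both cases, put the remaining mass at 0. Their first $L$ moments agree, and their common mean $\mu$ lies in $[1/(8A_0),1]$. By (A1) and (A10), the variables $U^{(\sigma)}:=V^{(\sigma)}/\mu$ have the required properties.

For the last assertion, expand the exponential in each Poisson probability. The terms of degree at most $L$ cancel between the two mixtures. Their total variation distance is therefore at most
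$$\sum_{j>L}\frac{(2\tau C_0L^2)^j}{j!}\le\sum_{j>L}\Big(\frac L{2j}\Big)^j\le2^{-L}.$$
This completes the proof. □

**Proof of Theorem 3.** We show that every sufficiently small $a$ works. The symbols $o(\cdot)$, $o_P(\cdot)$ and $O_P(\cdot)$ refer to $a\to0$, uniformly over parameters satisfying (4). Implied constants do not depend on $a$. By (4), $K\ge a^{-2}$, so $b$, $K$, $n$ and $N/n$ all tend to infinity.

*Step 1: two random burst series.* Put $L:=\lceil2\log_2K\rceil$ and $\delta:=K/n\le1$. Under hypothesis $\sigma\in\{0,1\}$, give each word $w$ an independent copy $U_w$ of $U^{(\sigma)}$.

Given these weights, draw independent variables $\xi_{t,w}\sim\mathrm{Poi}(U_w/n)$ for $t\in\mathbb Z_T$. Block $t$ carries $w$ if $\xi_{t,w}=1$ and all other $\xi_{t,w'}$ vanish. If no word qualifies, the block is zero. Given the weights, the blocks are independent, and each carries $w$ with probability $e^{-\Lambda}U_w/n$, where $\Lambda:=\sum_wU_w/n$.

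Define
$$p:=\frac{Te^{-\delta}}{Nn}\asymp\frac1n,\qquad Y_w:=\frac{N_w}{Np},\qquad\omega_0:=Kp,\qquad\Delta:=Kp^q .$$
Then $Np\to\infty$, $\omega_0\le\delta/(2d)$, $\Delta\asymp Kn^{-q}$ and $\Delta\le1$.

*Step 2: concentration.* For a nonempty set $G$ of words, let $\bar Y_G$ and $\bar U_G$ denote averages over $G$. We omit the subscript when $G$ contains all words. Since $\sum_{w\in G}N_w$ is conditionally binomial,
$$\mathrm E[\bar Y_G\mid U]=e^{\delta-\Lambda}\bar U_G,\qquad\operatorname{Var}(\bar Y_G\mid U)\le\frac{e\,\bar U_G}{Np\,\#G}.$$
Moreover, $|e^{\delta-\Lambda}-1|\le e|\bar U-1|$. Using $\mathrm EU_w^2\le C_0$ and $U_w\le C_0L^2$, we obtain
$$\mathrm E(\bar Y_G-1)^2\lesssim\frac1{\#G},\qquad\mathrm E(Y_w-U_w)^2\lesssim\frac1{Np}+\frac{L^4}K=o(1). \tag{A11}$$

With $\alpha:=\min\{q,1/2\}$, we have $|\phi'(t)|\lesssim t^{\alpha-1}+1+t$. Hence
$$|\phi(y)-\phi(v)|\lesssim|y-v|^\alpha+|y-v|(1+y+v).$$
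By (A11) and the Cauchy–Schwarz inequality, $\mathrm E|\phi(Y_w)-\phi(U_w)|=o(1)$. Also, $\operatorname{Var}\phi(U_w)\lesssim1+\mathrm EU_w^4\lesssim L^4=o(K)$. Therefore
$$\frac1K\sum_w\phi(Y_w)=\mathrm E\phi(U^{(\sigma)})+o_P(1). \tag{A12}$$

Since $\omega=\omega_0\bar Y$, (A11) gives $|\omega-\omega_0|=O_P(\sqrt K/n)$. We also have $1+\psi(p)\lesssim n^{1-\bar q}\log n$. The third condition in (4) now yields
$$|\omega-\omega_0|\,(1+\psi(p))=O_P(a\Delta)=o_P(\Delta). \tag{A13}$$

By (A1), $\sum_w\phi(pY_w)=p^q\sum_w\phi(Y_w)+\omega\psi(p)$. Combining (5), (A12) and (A13), we find
$$S_d-S_m=\Delta\,\mathrm E\phi(U^{(\sigma)})+\omega_0\psi(p)+\zeta(\omega_0)+o_P(\Delta). \tag{A14}$$

*Step 3: the shorter templates.* For $q\ne1$, we claim that
$$F_m=f+o_P(\Delta), \tag{A15}$$
where $f$ is deterministic and does not depend on $\sigma$.

By (A13), the zero template contributes $(1-2m\omega_0)^q+o_P(\Delta)$. For $j\in\mathbb Z_m$, the prefixes of length $j$ divide the words into $b^j$ sets $G$ of size $K/b^j$. They contribute
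$$\Pi_j:=\sum_G(\omega_0b^{-j}\bar Y_G)^q .$$

If $q<1$, concavity gives
$$\Pi_j\le b^{j(1-q)}\omega^q=\Delta\,(b^j/K)^{1-q}\,\bar Y^q=o_P(\Delta),$$
because $b^j/K\le1/b$.

If $1<q<2$, we use $0\le y^q-1-q(y-1)\le(y-1)^2$ for $y\ge0$. With (A11), this gives
$$\Pi_j=\omega_0^qb^{j(1-q)}\Big(1+q(\bar Y-1)+O_P(b^j/K)\Big).$$
The second term contributes $O(|\omega-\omega_0|)$, and the third contributes $O_P(\Delta(b^j/K)^{2-q})$. Both are $o_P(\Delta)$.

Suffixes are treated identically, which proves (A15).

When $\bar Y\le2$, we also have $F_m\asymp F_d\asymp1$. The zero template gives the lower bounds. The upper bounds are trivial for $q>1$. For $q<1$, they follow from the concavity estimate above, applied for all $j\le d$, and from $\Delta\le1$.

*Step 4: exact normalization.* With probability $1-o(1)$, we have $\bar Y\le2$. On that event, the second condition in (4) gives
$$\sum_iu_i^2\le N\omega\,d\,(2rdb)^2\le N/2 .$$
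Choose a block uniformly and independently. Raise its first entry from 0 to a value $v>0$ that makes the series normalized; such a value exists by continuity. Call the result $\mathbf u'$. If $\bar Y>2$, let $\mathbf u'$ be any fixed normalized series.

Normalization forces $v^2\ge N/2$, while all other entries are at most $2rdb\le\sqrt n\le\sqrt{aN}$. Hence $v$ is farther than $r$ from every other entry, and matching is still equality. At most $d$ templates of each length change. Each $S_k$ therefore changes by
$$O(N^{-\bar q}\log N)=O(n^{-\bar q}\log n)=o(\Delta).$$
Thus (A14), (A15) and the bounds $F_k\asymp1$ remain valid for $\mathbf u'$.

*Step 5: separation.* Under each hypothesis, restrict to an event of probability $1-o(1)$ on which $\bar Y\le2$ and the errors in (A14) and (A15) are $o(\Delta)$. Compare any such outcome under $\sigma=1$ with any such outcome under $\sigma=0$.

If $q=1$, (A14) shows that the first value of $\mathrm{En}_q$ exceeds the second by at least $(c_0-o(1))\Delta$. If $q\ne1$, the values of $S_m$ differ by $o(\Delta)$, and the first value of $S_d$ exceeds the second by at least $(c_0-o(1))\Delta$. The derivative of $H_k$ with respect to $S_k$ is $1/F_k\asymp1$.

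In either case, there are $c_1=c_1(m,q)>0$ and a deterministic number $t_0$ such that, with probability $1-o(1)$,
$$\mathrm{En}_q(\mathbf u')\le t_0-c_1\Delta\ \text{ if }\sigma=0,\qquad\mathrm{En}_q(\mathbf u')\ge t_0+c_1\Delta\ \text{ if }\sigma=1. \tag{A16}$$

*Step 6: indistinguishability.* Consider an algorithm that is stopped after at most $Q\le an/\log n$ reads. Its run on $\mathbf u$ touches the block chosen in Step 4 with probability at most $Q/T=o(1)$. Its outputs on $\mathbf u$ and $\mathbf u'$ therefore agree with probability $1-o(1)$.

Given the weights, the blocks of $\mathbf u$ are independent and identically distributed. We can thus simulate the run by supplying the first $Q$ blocks, in order, whenever it touches a new block. For the variables $\xi_{t,w}$ with $t\le Q$, the totals $\sum_{t\le Q}\xi_{t,w}$ are sufficient statistics. These totals are independent Poisson mixtures with random means $(Q/n)U_w$.

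Since $L\lesssim\log n$, we have $Q/n\le1/(4eC_0L)$ for small $a$. By Lemma A4, the output distributions under the two hypotheses are within $K2^{-L}+o(1)=o(1)$ in total variation.

For small $a$, we also have $aKn^{-q}<c_1\Delta$. By (A16), an algorithm with this accuracy would return a value above $t_0$ with probability at most $1/3+o(1)$ under $\sigma=0$, and at least $2/3-o(1)$ under $\sigma=1$. This is a contradiction. □

### A.3. Matching the Bounds

**Proof of Theorem 4.** In this proof, constants may also depend on $r$.

*Upper bounds.* For $q\le1$, we have $F_k\ge1$. For $q>1$, Lemma A1 shows that at least half of the $C_i$ exceed a positive constant, so $F_k\gtrsim1$. Let $\hat H_k$ be the estimate obtained from $\hat S_k$. If $|1-q|\,|\hat S_k-S_k|\le F_k/2$, then
$$|\hat H_k-H_k|\le2|\hat S_k-S_k|/F_k .$$
It therefore suffices to make $\mathrm E|\hat S_k-S_k|/F_k$ a small multiple of $\epsilon$ for both values of $k$. We stop Algorithm 1 if it exceeds the read bound of Theorem 1. This adds at most $2/n$ to the total failure probability.

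If $\theta>0$ and $q<2$, then (2) gives the error bound
$$O\big(n^{-\bar q/2}+(n\log n)^{-\theta}\big)$$
for both values of $k$. In case (a), $q\ge1$ because $q_*\ge1/2$, so $n\asymp\epsilon^{-2}$ suffices.

In case (b), we have $\theta<\bar q/2$. This is immediate for $q\ge1$, and for $q<1$ it follows from $q<2q_*$. Hence $n\asymp\epsilon^{-1/\theta}/\log(1/\epsilon)$ suffices.

In case (c), apply (3) with $n=\lceil A_1N/\log N\rceil$, where $A_1$ is large in terms of $\epsilon$.

If $q\ge2$, use exactly $n$ reference indices. The function $t^{q-1}$ is Lipschitz on $[0,1]$, and $\mathrm E|\nu_i/n-C_i|\le n^{-1/2}$. The average of $(\nu_{I_t}/n)^{q-1}$ thus estimates $F_k$ with mean absolute error $O(n^{-1/2})$, as required.

*Lower bound in (b).* Take $n:=8d^2b^{d+2}$. Then $K\le n^{q_*}$ and $K\asymp n^{q_*}$, so the first two conditions in (4) hold. The third holds for large $b$, because
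$$q-1<q_*-\tfrac12<\tfrac12q_* .$$
The fourth holds for $N\ge n/a$. Since $Kn^{-q}\asymp n^{-\theta}$, the largest $b$ with $aKn^{-q}\ge\epsilon$ gives $n\asymp\epsilon^{-1/\theta}$. Theorem 3 gives the claim.

*Lower bound in (c).* Take $n:=8d^2b^{d/q}$, with $b$ as large as possible subject to $n\le aN$. Then $n\asymp N$. Since $d/q\ge d+2$, all the conditions in (4) hold for large $N$. The accuracy in Theorem 3 is the positive constant $a(8d^2)^{-q}$.

*Lower bound in (a).* Use burst series with $b=1$. At length $d$, there are $2m+1$ nonzero templates, each of frequency $\omega$; at length $m$, there are $2m$. Hence $\mathrm{En}_q=\Xi(\omega)$ for a function $\Xi$ that is analytic on $(0,1/(2m+1))$. It is not constant, because
$$\Xi(0+)=0,\qquad \Xi\Big(\frac1{2d}\Big)\ge\log\frac{2d}{2d-1}.$$

Choose $\omega_0\in(0,1/(16d^3))$ with $\Xi'(\omega_0)\neq0$. For small $\epsilon$, there is $\omega_1=\omega_0+O(\epsilon)$ in the same interval with $|\Xi(\omega_1)-\Xi(\omega_0)|\ge4\epsilon$.

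Under hypothesis $\sigma$, let each block carry the word independently with probability $2d\omega_\sigma$. As $N\to\infty$, we have $\sum_i u_i^2\le N/2$ with probability tending to 1, so we may normalize as in Step 4. Then $\mathrm{En}_q(\mathbf u')\to\Xi(\omega_\sigma)$ in probability, and a fixed number $Q$ of reads misses the altered block with probability tending to 1.

The Kullback–Leibler divergence between the two laws of $Q$ unaltered blocks is $O(Q\epsilon^2)$. Pinsker's inequality therefore forces $Q\gtrsim\epsilon^{-2}$. □

**Proof of Theorem 5.** Here $q=1$, so $H_k=S_k$. Since $m\ge2$, we have $2/(d+2)<1/2$. For both values of $k$, the right side of (2) is thus
$$O\big((r^dn\log n)^{-2/(d+2)}\big).$$
As $(r^dM)^{-2/(d+2)}=\epsilon$, taking $n$ to be a large multiple of $M/\log M$ proves the upper bound.

For the lower bound, put $n:=\min\{aN,c_2M\}$, where $c_2=c_2(m)>0$ is chosen below. Let $b$ be the largest integer with $b^d\le n$ and $8d^2r^2b^{d+2}\le n$. For large $n$,
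$$K\gtrsim\min\{n,(n/r^2)^{d/(d+2)}\}\ge\sqrt n .$$
Hence (4) holds once $n$ exceeds a constant depending on $m$. For some $c_3=c_3(m)>0$, the accuracy in Theorem 3 satisfies
$$\frac{aK}n\ge c_3\min\{1,(r^dn)^{-2/(d+2)}\}\ge c_3\min\{1,c_2^{-2/(d+2)}\epsilon\}.$$
Take $c_2:=c_3^{(d+2)/2}$. Then choose $\epsilon_0\le c_3$ small enough, and $N_*$ large enough, for $n$ to exceed the required constant. The right side is at least $\epsilon$, so Theorem 3 gives $Q_1(N,r,\epsilon)\ge an/\log n$. □

**Remark A1.** The definition of ApEn in [1] includes one more template of length $m$. By (A3), adding it increases the sum of the logarithms of the existing match counts by at most $2^m$. It therefore changes the entropy by $O(\log N/N)$. For $q=2$ and fixed $r$, the bound $F_k\gtrsim1$ shows that removing self-matches changes the entropy by $O(1/N)$ for large $N$.

These changes are negligible in the lower bounds, exactly as the change in Step 4 is. In the upper bounds, if they exceed $\epsilon/2$, then $N=O(\epsilon^{-1}\log(1/\epsilon))$, and the whole series can be read within the stated budget. Theorems 4 and 5 thus also apply to the customary ApEn and SampEn.

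## References

1. Pincus, S.M. Approximate entropy as a measure of system complexity. *Proc. Natl. Acad. Sci. USA* **1991**, *88*, 2297–2301.
2. Richman, J.S.; Moorman, J.R. Physiological time-series analysis using approximate entropy and sample entropy. *Am. J. Physiol. Heart Circ. Physiol.* **2000**, *278*, H2039–H2049.
3. Grassberger, P.; Procaccia, I. Estimation of the Kolmogorov entropy from a chaotic signal. *Phys. Rev. A* **1983**, *28*, 2591–2593.
4. Pawelzik, K.; Schuster, H.G. Generalized dimensions and entropies from a measured time series. *Phys. Rev. A* **1987**, *35*, 481–484.
5. Manis, G. Fast computation of approximate entropy. *Comput. Methods Programs Biomed.* **2008**, *91*, 48–54.
6. Jiang, Y.; Mao, D.; Xu, Y. A fast algorithm for computing sample entropy. *Adv. Adapt. Data Anal.* **2011**, *3*, 167–186.
7. Pan, Y.-H.; Wang, Y.-H.; Liang, S.-F.; Lee, K.-T. Fast computation of sample entropy and approximate entropy in biomedicine. *Comput. Methods Programs Biomed.* **2011**, *104*, 382–396.
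8. Tomčala, J. New fast ApEn and SampEn entropy algorithms implementation and their application to supercomputer power consumption. *Entropy* **2020**, *22*, 863.
9. Liu, W.; Jiang, Y.; Xu, Y. A super fast algorithm for estimating sample entropy. *Entropy* **2022**, *24*, 524.
10. Valiant, G.; Valiant, P. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of STOC*, 2011; pp. 685–694.
11. Wu, Y.; Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* **2016**, *62*, 3702–3720.
12. Jiao, J.; Venkat, K.; Han, Y.; Weissman, T. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* **2015**, *61*, 2835–2885.
13. Acharya, J.; Orlitsky, A.; Suresh, A.T.; Tyagi, H. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory* **2017**, *63*, 38–56.
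14. Wang, Q. Settling the sample complexity of Rényi entropy estimation. *arXiv* **2026**, arXiv:2610.10389.
15. Gagie, T. A lower bound on the complexity of approximating the entropy of a Markov source. *arXiv* **2009**, arXiv:0912.5079.
16. Han, Y.; Jiao, J.; Lee, C.-Z.; Weissman, T.; Wu, Y.; Yu, T. Entropy rate estimation for Markov chains with large state space. In *Advances in Neural Information Processing Systems 31*, 2018.
17. Antos, A.; Kontoyiannis, I. Convergence properties of functional estimates for discrete distributions. *Random Struct. Algorithms* **2001**, *19*, 163–193.
18. Han, Y.; Jiao, J.; Weissman, T.; Wu, Y. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Stat.* **2020**, *48*, 3228–3250.
19. Grassberger, P. Finite sample corrections to entropy and dimension estimates. *Phys. Lett. A* **1988**, *128*, 369–373.
20. Orlitsky, A.; Suresh, A.T.; Wu, Y. Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **2016**, *113*, 13283–13288.
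21. Bentley, J.L. Multidimensional divide-and-conquer. *Commun. ACM* **1980**, *23*, 214–229.
22. Szegő, G. *Orthogonal Polynomials*, 4th ed.; American Mathematical Society: Providence, RI, USA, 1975.
23. Last, G.; Penrose, M. *Lectures on the Poisson Process*; Cambridge University Press: Cambridge, UK, 2017.
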